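# The Query Cost of Counting Hidden Documents by Random Walk on a Bipartite Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the worst-case number of queries needed to count the documents behind a keyword interface. In our model a download reveals all the terms of a document, while a search returns an exact count or one result from an arbitrarily ordered list. Suppose that the document-term graph is connected, with at most $N$ nodes and relaxation time at most $t$, both bounds being known. Suppose also that the ratio of the mean document length to the length of a random document has a bounded $q$-th moment, $0<q\le\infty$. We prove that relative error $\varepsilon\le 1/4$ takes $\Theta(t^{(4q+3)/(6q+4)}\sqrt N/\varepsilon)$ queries, provided that $t$ exceeds a constant and $N$ is large enough in terms of $t$ and $\varepsilon$. The exponent is $2/3$ for documents of equal length. It is $7/10$ when the harmonic mean estimator of document length has bounded relative variance. The best earlier exponents, obtained by counting steps of a walk, are $5/6$ for general graphs and $3/4$ for regular graphs. Our upper bound is attained by a simple random walk that remembers what it has read, and our lower bound holds for every adaptive crawler.

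**Keywords** Hidden data source, random walk, capture-recapture, query complexity, effective resistance.

## 1 Introduction

A collection that can only be searched rarely announces its size. An outsider has to estimate it, and providers ration the queries available for doing so. Wang, Liang and Lu [15] model such a collection as a bipartite graph of documents and terms, and estimate its properties by a random walk. The walk picks a random result of a term, downloads that document, and picks one of its terms as the next query.

The two halves of this walk have unequal access to the graph. A result list is consulted at one position, whereas a document is read in full. The walk then keeps one term and discards the others. We ask what the discarded terms are worth: *how many queries does it take to count the documents, if the crawler may use everything it has read?*

The discarded terms give a way to avoid queries. If a term has 40 matches, and 40 downloaded documents contain it, then its results are known without asking for any of them. If it has 41 matches, the crawler knows that a document is missing but does not know its rank. The answer depends on how many documents can be concealed in this way, and that in turn depends on how many documents are short.

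Let $D$ be the set of documents, $d_x$ the number of distinct terms in document $x$, and $\ell$ the mean of the $d_x$. We measure the supply of short documents by the condition

$$\Big(\frac1{|D|}\sum_{x\in D}(\ell/d_x)^q\Big)^{1/q}\le K. \tag{1}$$

For $q=\infty$ this means that every $d_x$ is at least $\ell/K$. For $q=0$ we impose no condition. For $q=1$ the left side is $\langle d\rangle\langle 1/d\rangle$, which is one plus the asymptotic relative variance, per independent sample, of the harmonic mean estimator in [15]. Put

$$\rho=\rho(q)=\frac{4q+3}{6q+4},\qquad \rho(0)=\frac34,\quad \rho(1)=\frac7{10},\quad \rho(\infty)=\frac23 .$$

Our *contributions* concern connected sources with at most $N$ nodes and relaxation time at most $t$ that satisfy (1), for fixed $q$ and $K>1$.

- We show that a cached random walk, given $t$ and $N$, estimates the number of edges within relative error $\varepsilon$ in $O(t^\rho\sqrt N/\varepsilon+t/\varepsilon^2+t\ln N)$ queries. For $q>0$ the number of documents follows at an additional cost that does not depend on $N$.
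- We show that every crawler needs $\Omega(t^\rho\sqrt N/\varepsilon)$ queries for either quantity, when $t$ and $\varepsilon^2N/t^{2-2\rho}$ exceed a constant. For large $N$ the two bounds agree up to a constant factor.
- For documents of equal length, and a range of ratios between the number of terms $|T|$ and $|D|$, we refine the leading term to $t^{2/3}|D|^{1/3}|T|^{1/6}/\varepsilon$.

These are worst-case results over the term degrees. Sources with a very frequent searchable term are much easier, as Section 6 explains.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the estimators and their cost, and Section 5 gives the lower bound. The main proofs are in the appendix.

## 2 Related work

### 2.1 Hidden data sources

Capture-recapture through a search interface goes back at least to Bharat and Broder [4]. Bar-Yossef and Gurevich [2] sample a search index by walking between documents and queries. Wang et al. [15] combine a simple walk with the harmonic mean and a collision count. Their variance analysis treats the visited nodes as independent samples. We keep their walk and their access to counts and ranked results, and we account for the dependence between steps.

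### 2.2 Size estimation by random walk

Katzir et al. [12] estimate the size of a graph from collisions among stationary samples. Kanade et al. [11] prove a matching sample lower bound. They ask whether a crawler must pay an additional factor of the mixing time, and what changes when whole neighbourhoods are returned. Chierichetti and Haddadan [6] prove a lower bound for counting vertices of order the mixing time times the average degree.

The closest work is by Ben-Hamou, Oliveira and Peres [3]. They estimate the number of edges $m$ within a constant factor in $O(t^{3/4}\sqrt{m/d_{\min}})$ steps, or in $O(t^{5/6}\sqrt N)$ steps after mixing. They prove that $t^{5/6}\sqrt N$ is optimal for estimators based on walk trajectories, as is $t^{3/4}\sqrt N$ on regular graphs. To our knowledge these are also the best previous query bounds for our problem in terms of $t$ and $N$. Our exponent is below $5/6$ for every $q$, and below $3/4$ for every $q>0$. There is no conflict, because many of our steps cost no query. Our lower bound follows theirs in replacing the vertices of a random cubic graph by blocks. The blocks are different, since they must resist an adaptive crawler that reads documents.

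The form of our estimator is not new. Return times to a vertex [7] or to a crawled set [1] yield the number of edges. Fan and Shin [8] analyse the ratio of captured volume to recaptures for independent edge samples. Our contribution is the analysis of its query cost.

### 2.3 Other access models

Tětek and Thorup [14] compare indexed and full neighbourhood access when uniform vertices are available. Chakrabarty, LaPorte and Seshadhri [5] count hyperedges using uniform samples from both sides of an incidence graph. Our crawler has no such samples. Treating high and low degrees separately when simulating a walk appears in Jin's streaming algorithm [10], and we make a similar split.

## 3 Problem definition

A hidden data source is a connected simple bipartite graph $G=(D,T,E)$. We write $w\in x$ when term $w$ occurs in document $x$. The degree of node $v$ is $d_v$, the volume is $\tau=|E|$, and $\ell=\tau/|D|$. A crawler starts with one term and may issue three kinds of query, each of unit cost:

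- count$(w)$ returns $d_w$;
- match$(w,j)$ returns the name of the $j$-th document containing $w$;
- download$(x)$ returns the terms of $x$.

Each result list has a fixed but arbitrary order. Names are opaque: the crawler can compare them, and can query only those it has received. Returning results in pages of bounded size would change only constant factors.

A round of the walk goes from a document $X_i$ to a uniform term $W_i\in X_i$, and then to a uniform document $X_{i+1}$ containing $W_i$. The documents form a Markov chain with kernel

$$P(x,y)=\frac1{d_x}\sum_{w\in x\cap y}\frac1{d_w}.$$

Put $\pi_v=d_v/\tau$, so that $\pi$ has mass one on each side of $G$. The chain is reversible with respect to $\pi$, and its eigenvalues lie in $[0,1]$. If $\lambda$ is the second largest, the *relaxation time* is $1/(1-\lambda)$. The chain of terms has the same nonzero eigenvalues.

Let $\mathcal G_q(N,t,K)$ be the class of sources with $|D|+|T|\le N$ and relaxation time at most $t$ that satisfy (1). The *query complexity* of a quantity is the least $Q$ such that some crawler, using at most $Q$ queries, estimates it within relative error $\varepsilon$ with probability at least $2/3$ on every source in the class. Throughout, $0<\varepsilon\le1/4$, and implied constants depend only on $q$ and $K$.

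Algorithm 1 implements a round. All answers are cached, and no query is repeated.

**Algorithm 1: One round of the cached walk**

```
Input: current document x
download x; choose a uniform term w of x; count w;
if d_w downloaded documents contain w then
    return a uniform one of them;          (w is exhausted)
else
    choose j uniformly in {1,...,d_w}; return match(w, j);
```

The cache does not change the law of the walk, and a round costs at most three queries.

**Example 1 (Exhaustion)** *Let $x_1=x_2=\{u,v\}$ as sets of terms, and let $x_3=\{v,w\}$. After downloading $x_1$ and $x_2$, the answer count$(u)=2$ makes every later step from $u$ free. The answer count$(v)=3$ shows that a document is missing, but it may be at any rank not yet inspected.*

## 4 Estimators

### 4.1 Volume and population size

A *burn-in* consists of $\lceil t\ln(25N)\rceil$ rounds from a document matching the seed. We number the rounds of a walk from the end of its burn-in. Put $\delta=\varepsilon/15$ and $h=1200\,t/\delta^2$, and let $\operatorname{vol}(S)=\sum_{v\in S}d_v$.

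**Algorithm 2: Volume estimation**

```
burn in two independent cached walks;
for n = 1, 2, ... do
    run round n of both walks;
    S_n, S'_n = the sets of nodes visited in rounds 1..n by the two walks;
    C_n  = the number of the second walk's 2n visits that lie in S_n;
    C'_n = the number of the first walk's 2n visits that lie in S'_n;
    if C_n  >= h then return n vol(S_n)  / C_n;
    if C'_n >= h then return n vol(S'_n) / C'_n;
```

Call the output $\widehat\tau$. For $q>0$, put $q_1=\min(q,1)$. Burn in a third walk and run it for $\lceil c\,t\,\varepsilon^{-1-1/q_1}\rceil$ rounds, where $c=c(q,K)$ is large enough. Let $\widehat\ell$ be the harmonic mean of its document lengths, as in [15], and set

$$\widehat{|D|}=\widehat\tau/\widehat\ell .$$

**Theorem 1** *On every source in $\mathcal G_q(N,t,K)$, we have $|\widehat\tau/\tau-1|\le\varepsilon/3$ with probability at least $0.95$. If $q>0$, then $\widehat{|D|}$ has relative error at most $\varepsilon$ with probability at least $0.9$.*

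*Proof* See Appendix 8.1.

### 4.2 Number of queries

An excursion from a term $w$ is the part of the walk between two successive visits to $w$. Let $\xi_w$ be the expected number of excursions needed to visit every document containing $w$. The first lemma bounds the cost on any given source.

**Lemma 1** *For $\Delta\ge1$ put*

$$\Phi=|T|+|D|\Big(1+\frac t\Delta\Big)+\sum_{w:\,d_w\le\Delta}\min(d_w,\xi_w).$$

*With probability at least $0.9$, Algorithm 2 has relative error at most $\varepsilon/3$ and issues $O(t\ln N+h+\sqrt{h\Phi})$ queries.*

*Proof* See Appendix 8.2.

The second lemma says that long documents exhaust terms quickly. It involves no mixing assumption.

**Lemma 2** *Let $s>0$, and let $D_s$ be the number of documents shorter than $s$. For every $\Delta\ge1$,*

$$\sum_{w:\,d_w\le\Delta}\xi_w\le |T|+4\Big(|T|+\frac\tau s\Big)\ln(e\Delta)+12\Delta\Big(D_s+\frac{|T|}s\Big).$$

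*Proof* See Appendix 8.3.

The thresholds $\Delta$ and $s$ belong to the analysis. Algorithm 2 uses neither of them, and it does not use $q$ or $K$.

**Theorem 2** *Fix $0\le q\le\infty$ and $K\ge1$. On every source in $\mathcal G_q(N,t,K)$, with probability at least $0.8$, the estimate $\widehat\tau$ has relative error at most $\varepsilon$ and costs*

$$O\Big(\frac{t^{\rho}\sqrt N}{\varepsilon}+\frac t{\varepsilon^2}+t\ln N\Big)$$

*queries. If $q>0$, the same holds for $\widehat{|D|}$ with $O(t\varepsilon^{-1-1/q_1})$ additional queries.*

*Proof* See Appendix 8.4.

## 5 Lower bound

Fix integers $a,b,s$ with $2\le s\le\min(a,3b)$. A *block* is built as follows.

- There are $3b$ *core terms*, divided into three groups of $b$.
- There are $a$ *core documents*, each consisting of all the core terms.
- Each core term occurs in one further document, its *satellite*. The satellite has $s-1$ other terms, which occur nowhere else, apart from the links described next.

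Take an even number $M$ of blocks and three independent uniform perfect matchings $m_1,m_2,m_3$ on them. In group $i$ of each block, choose a uniform satellite as *port* $i$. Identify one non-core term of port $i$ of block $g$ with one non-core term of port $i$ of block $m_i(g)$, and call it a *link*. Order all result lists independently and uniformly. The seed is a core term. This source has

$$|D|=M(a+3b),\qquad \tau=3Mb(a+s),\qquad |T|\le3Mbs. \tag{2}$$

**Proposition 1** *There are absolute constants $M_0,c>0$ with the following property. Let $M\ge\max(M_0,\varepsilon^{-2})$ be even, and let $M'$ be the least even integer that is at least $(1+3\varepsilon)M$. Consider the sources above that have $M$ or $M'$ blocks, are connected, and have relaxation time at most $5500ab$. A crawler that estimates $|D|$, or $\tau$, within relative error $\varepsilon$ with probability at least $2/3$ on all of them needs at least $c\,ab\sqrt M/\varepsilon$ queries.*

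*Proof* See Appendix 8.5.

**Theorem 3** *Fix $0\le q\le\infty$ and $K>1$. There is a constant $c_1$ such that, whenever $t\ge c_1$ and $\varepsilon^2N\ge c_1t^{2-2\rho}$, the query complexities of $|D|$ and of $\tau$ on $\mathcal G_q(N,t,K)$ are $\Omega(t^\rho\sqrt N/\varepsilon)$. For $q=\infty$ this holds even if all documents have the same length.*

*Proof* See Appendix 8.6.

Stopping the estimators when they exceed the budget of Theorem 2, and comparing terms, gives the main result.

**Corollary 1** *Fix $0<q\le\infty$ and $K>1$. If $t\ge c_1$ and*

$$N\ge c_1t^{2-2\rho}\max\big(\varepsilon^{-2/q_1},\ \ln^2N\big),$$

*then the query complexity of $|D|$ on $\mathcal G_q(N,t,K)$ is $\Theta(t^\rho\sqrt N/\varepsilon)$. The same holds for $\tau$, for all $0\le q\le\infty$, with $\varepsilon^{-2}$ in place of $\varepsilon^{-2/q_1}$.*

## 6 Discussions

The exponent $2/3$ can be read from one block. Take $s=3b$ and $a$ of order $b^2$, so that all documents have equal length. The block has about $b^2$ documents, $b^2$ terms and $b^3$ edges, and $t$ is about $b^3$. After reading the core, a crawler knows that each core term has one missing document. Finding one costs about $b^2$ queries, and about $b$ must be found before one is a port. Leaving the block therefore costs about $t$ queries. A collision needs about $\sqrt{N/b^2}$ blocks, which gives $t^{2/3}\sqrt N$ in total. Shorter satellites use fewer terms, so more blocks fit into $N$ nodes and the exponent rises.

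Documents and terms do not contribute equally to this cost.

**Corollary 2** *Suppose that all documents have the same length and that $1/t\le|T|/|D|\le\sqrt t$. With probability at least $0.8$, the estimate $\widehat{|D|}$ has relative error at most $\varepsilon$ and costs*

$$O\Big(\frac{t^{2/3}|D|^{1/3}|T|^{1/6}+\sqrt{tN\ln(et)}}{\varepsilon}+\frac t{\varepsilon^2}+t\ln N\Big)$$

*queries. The first term is necessary for the families of Proposition 1 with $s=3b$, taking $t=5500ab$.*

*Proof* Use Lemma 2 with $s=\ell$, together with $\sum_wd_w=\ell|D|$. The sum in $\Phi$ is at most

$$O(N\ln(e\Delta))+\min\big(\ell|D|,\,12\Delta|T|/\ell\big)=O\big(N\ln(e\Delta)+\sqrt{\Delta|D||T|}\big).$$

Take $\Delta=t^{2/3}(|D|/|T|)^{1/3}$, which lies in $[\sqrt t,t]$, and apply Lemma 1. The harmonic mean is exact here. In the stated families, $|D|\asymp Ma$ and $|T|\asymp Mb^2$, so $ab\sqrt M\asymp t^{2/3}|D|^{1/3}|T|^{1/6}$. ∎

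The hard sources do not follow Zipf's law. If some term $w$ is very frequent, Algorithm 2 stops early. By (3) below, a stationary walk visits $w$ within $\lceil2h/\pi_w\rceil$ rounds, except with probability $t/h$. By Appendix 8.1, the algorithm then stops within that many rounds with probability at least $0.9$. Under the law assumed in [15], where the $i$-th degree is proportional to $1/(\alpha+i)$ with $\alpha$ fixed, the cost is $O(t\ln N/\varepsilon^2)$. This is the known advantage of returning to a vertex of high degree [7].

The lower bound uses result orders that vary from term to term. It does not apply to an interface that sorts every list by one global ranking.

## 7 Conclusions

In the model and parameter range of Corollary 1, no crawling strategy counts documents with asymptotically fewer queries in the worst case than the simple random walk with a cache. The number of short documents determines the exponent of the relaxation time, which varies continuously between $3/4$ and $2/3$. The results are theoretical, and we have not optimized constants or run experiments. The cost of counting terms, and the effect of large result pages, are not determined here.

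## References

1. K. Avrachenkov, B. Ribeiro, and J. K. Sreedharan. Inference in OSNs via lightweight partial crawls. In *SIGMETRICS*, 2016.
2. Z. Bar-Yossef and M. Gurevich. Random sampling from a search engine's index. *Journal of the ACM*, 55(5), 2008.
3. A. Ben-Hamou, R. I. Oliveira, and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869.
4. K. Bharat and A. Broder. A technique for measuring the relative size and overlap of public web search engines. *Computer Networks and ISDN Systems*, 30:379–388, 1998.
5. D. Chakrabarty, C. LaPorte, and C. Seshadhri. Sublinear algorithms for estimating the number of hyperedges in arbitrary hypergraphs. arXiv:2608.20559.
6. F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. arXiv:1710.08815.
7. C. Cooper, T. Radzik, and Y. Siantos. Fast low-cost estimation of network properties using random walks. *Internet Mathematics*, 2016.
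8. C. Fan and W. Shin. The matching number characterizes the query complexity of edge counting and degree moment estimation. arXiv:2610.14604.
9. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.
10. C. Jin. Simulating random walks on graphs in the streaming model. arXiv:1811.08205.
11. V. Kanade, F. Mallmann-Trenn, and V. Verdugo. How large is your graph? arXiv:1702.03959.
12. L. Katzir, E. Liberty, and O. Somekh. Estimating sizes of social networks via biased sampling. In *WWW*, 2011.
13. L. Lovász. Random walks on graphs: a survey. In *Combinatorics, Paul Erdős is Eighty*, volume 2, 1993.
14. J. Tětek and M. Thorup. Edge sampling and graph parameter estimation via vertex neighborhood accesses. arXiv:2107.03821.
15. Y. Wang, J. Liang, and J. Lu. Discover hidden web properties by random walk on bipartite graph. *Information Retrieval*, 2014.

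## 8 Appendix

After $k$ rounds from a document $x$, the total variation distance from $\pi$ is at most $\frac12\pi_x^{-1/2}\lambda^k\le\frac N4e^{-k/t}$, because $\tau\le N^2/4$. A burn-in makes this at most $0.01$. We therefore analyse independent stationary walks, and add $0.01$ per walk to the failure probability.

For a stationary walk, the covariance of $f(X_i)$ and $f(X_j)$ is at most $\lambda^{|i-j|}\pi(f^2)$. Hence

$$\operatorname{Var}\sum_{i=1}^nf(X_i)\le2tn\,\pi(f^2), \tag{3}$$

and the same bound holds for functions of the terms $W_i$. For the first walk define

$$\mu_n=n\,\pi(S_n),\qquad n^*=\min\{n:\mu_n\ge2h\}.$$

The sequence $\mu_n$ is increasing and unbounded. We set $\mu_0=C_0=0$.

### 8.1 Proof of Theorem 1

Condition on the first walk. Then $\mathbb E\,C_n=\mu_n$. Applying (3) to each side of the graph gives $\operatorname{Var}C_n\le4t\mu_n$.

Let $n_-$ be the last $n$ with $\mu_n\le(1-2\delta)h$, and let $n_+$ be the first with $\mu_n\ge(1+2\delta)h$. At each of the three times $n_-$, $n_+-1$ and $n_+$, Chebyshev's inequality gives

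$$|C_n-\mu_n|\le\delta\max(\mu_n,h)$$

except with probability $4t/(\delta^2h)=1/300$. Suppose that all three inequalities hold. Then $C_{n_-}<h\le C_{n_+}$. Since $C_n$ is nondecreasing, the first $n$ with $C_n\ge h$ lies in $(n_-,n_+]$, and in particular is at most $n^*$.

The estimate at that time equals $\tau\mu_n/C_n$. If $n=n_+$, then $|C_n/\mu_n-1|\le\delta$. Otherwise

$$(1-2\delta)h<\mu_n<(1+2\delta)h,\qquad h\le C_n\le C_{n_+-1}\le(1+\delta)(1+2\delta)h .$$

In both cases $|\mu_n/C_n-1|\le5\delta=\varepsilon/3$.

The same argument applies with the walks exchanged. Except with probability $0.02$, the output is therefore accurate, and *the algorithm stops no later than the time $n^*$ of either walk*. Adding the two burn-ins proves the first claim.

For the second claim let $f(x)=\ell/d_x$, so that $\ell/\widehat\ell$ is the sample mean of $f$. Write $\langle\cdot\rangle$ for the uniform average over $D$. Since $\pi_xf(x)=1/|D|$, we have $\pi(f)=1$. Condition (1) gives $\langle f^{q_1}\rangle\le K^{q_1}$. Put $u=K(1000/\varepsilon)^{1/q_1}$, and split $f$ into $f_1=f\mathbf 1\{f\le u\}$ and $f_2=f-f_1$. Then

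$$\pi(f_2)=\langle\mathbf 1\{f>u\}\rangle\le\varepsilon/1000,\qquad \pi(f_1^2)=\langle f_1\rangle\le u^{1-q_1}K^{q_1}=O(\varepsilon^{1-1/q_1}).$$

By Markov's inequality, the sample mean of $f_2$ is at most $\varepsilon/10$ with probability at least $0.99$. By (3) and the choice of sample size, the sample mean of $f_1$ is within $\varepsilon/10$ of $\pi(f_1)$ with probability at least $0.99$. Thus $|\ell/\widehat\ell-1|\le\varepsilon/3$, except with probability $0.03$ including the burn-in. Multiplying the two estimates completes the proof. ∎

### 8.2 Proof of Lemma 1

We show that a stationary walk issues $O(h+\sqrt{h\Phi})$ queries in its first $n^*$ rounds, with probability at least $0.97$. Applied to both walks and combined with Appendix 8.1, this proves the lemma. Along a fixed trajectory, extra cached information only removes queries. So we may run the walk alone, starting with an empty cache.

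Call a term *frequent* if $d_w>\Delta$, and let $F$ be the set of frequent terms.

**Queries other than matches at frequent terms.** Charge each such query to the node it concerns. Give documents and frequent terms the budget $\omega_v=1$. Give every other term the budget $\omega_w=1+\min(d_w,\xi_w)$.

At any visit to $v$, the conditional expected number of queries charged to $v$ from that round onwards is at most $\omega_v$. Indeed, a node is downloaded or counted only once. A term has only $d_w$ different match queries, and it needs none after excursions from it have visited all its documents.

Let $\Lambda=\sum_v\omega_v\le\Phi$, $\kappa=\sqrt{h/\Lambda}$ and $n_v=\kappa\omega_v/\pi_v$. In rounds $i\le n_v$ the expected number of visits to $v$ is at most $\kappa\omega_v$, and each visit charges at most two queries to $v$. These early charges have total expectation at most $2\kappa\Lambda$.

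Let $i_v$ be the first round after $n_v$ that visits $v$. Both $i_v$ and $n^*$ are stopping times for the sequence $(X_i,W_i)$. By the strong Markov property, the remaining charges before round $n^*$ have expectation at most

$$\mathbb E\sum_v\omega_v\mathbf 1\{i_v<n^*\}.$$

If $i_v<n^*$, then $v\in S_{n^*-1}$ and $\omega_v=n_v\pi_v/\kappa\le(n^*-1)\pi_v/\kappa$. The sum is therefore at most $\mu_{n^*-1}/\kappa<2h/\kappa$.

The total expectation is at most $4\sqrt{h\Lambda}$, and round $n^*$ adds at most three queries. Markov's inequality bounds this part by $400\sqrt{h\Phi}+3$ with probability at least $0.99$.

**Matches at frequent terms.** We bound the number of visits to $F$. Assume that $\beta=\pi(F)>0$. For a fixed $n$, define

$$\nu_x=\frac{|x\cap F|}\tau\le\pi_x,\qquad Z_x=\#\{i\le n:X_i=x,\ W_i\in F\},\qquad Z=\sum_xZ_x .$$

By Cauchy–Schwarz,

$$Z^2\le\pi(S_n)\,Y,\qquad\text{where }Y=\sum_{x:\,\nu_x>0}Z_x^2/\nu_x. \tag{4}$$

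Let $P_F(x,y)=d_x^{-1}\sum_{w\in x\cap y\cap F}d_w^{-1}$. This operator is self-adjoint and positive semidefinite on $L^2(\pi)$, since

$$\langle f,P_Ff\rangle_\pi=\frac1\tau\sum_{w\in F}\frac1{d_w}\Big(\sum_{x\ni w}f(x)\Big)^2 .$$

It satisfies $\langle 1,P_F1\rangle_\pi=\beta$ and $\operatorname{tr}P_F\le|D|/\Delta$. If $\Pi$ is the projection onto the constants, then $\|P^k-\Pi\|\le\lambda^k$. Consequently

$$\operatorname{tr}(P_FP^k)\le\beta+\lambda^k|D|/\Delta\qquad(k\ge0).$$

For $i<j$, the probability that rounds $i$ and $j$ both contribute to $Z_x$ is

$$\pi_x\,(P_FP^{j-i-1})(x,x)\,\frac{\nu_x}{\pi_x}.$$

Also $\mathbb E Z_x=n\nu_x$. With $\Psi=|D|(1+2t/\Delta)\le2\Phi$, we obtain

$$\mathbb EY\le n|D|+2\sum_{i<j}\operatorname{tr}(P_FP^{j-i-1})\le n(n\beta+\Psi).$$

Choose $n=\lceil(1600h+40\sqrt{h\Psi})/\beta\rceil$. By Markov's inequality and (3), with probability at least $0.98$ we have both $Y\le100n(n\beta+\Psi)$ and $n\beta/2\le Z\le3n\beta/2$. Then (4) gives

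$$\mu_n\ge\frac{(n\beta)^2}{400(n\beta+\Psi)}\ge2h .$$

So $n^*\le n$, and the number of visits to $F$ by round $n^*$ is at most $Z=O(h+\sqrt{h\Phi})$. ∎

### 8.3 Proof of Lemma 2

Let $R(u,v)$ be the effective resistance in $G$. Let $A$ be the adjacency matrix and $\mathcal D$ the diagonal degree matrix. Take orthonormal eigenvectors $\phi_j$ of $\mathcal D^{-1/2}A\mathcal D^{-1/2}$, with eigenvalues $1=\zeta_1>\zeta_2\ge\cdots$, and put $\psi_j=\mathcal D^{-1/2}\phi_j$. We use the standard identities (see [13] for the first)

$$R(u,v)=\sum_{j\ge2}\frac{(\psi_j(u)-\psi_j(v))^2}{1-\zeta_j},\qquad \sum_{uv\in E}(\psi_j(u)-\psi_j(v))^2=1-\zeta_j .$$

For $u\ne v$, orthonormality gives $\sum_j(\psi_j(u)-\psi_j(v))^2=1/d_u+1/d_v$. So the eigenvalues $\zeta_j\le1/2$ contribute at most $2/d_u+2/d_v$ to $R(u,v)$.

Each remaining eigenvalue contributes exactly one to the sum of $R$ over all edges, as in the spectral proof of Foster's theorem. The squares of the positive $\zeta_j$ are the nonzero eigenvalues of $P$. Hence the number of $\zeta_j>1/2$ is at most $4\operatorname{tr}P$, and

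$$\operatorname{tr}P=\sum_{xw\in E}\frac1{d_xd_w}\le D_s+\frac{|T|}s .$$

For an edge $xw$, let $\sigma_{xw}$ be the contribution of the eigenvalues above $1/2$, increased by $2/d_x$ if $d_x<s$. We have shown that

$$R(x,w)\le\sigma_{xw}+\frac2{d_w}+\frac2s,\qquad \sum_{xw\in E}\sigma_{xw}\le6\Big(D_s+\frac{|T|}s\Big). \tag{5}$$

An excursion from $w$ visits $x$ with probability $1/(d_wR(x,w))$. The number of excursions needed to visit $x$ is therefore geometric with mean $d_wR(x,w)$, and $\xi_w$ is the expected maximum of these variables over $x\ni w$.

Put $m=4(1+d_w/s)$. The variables with mean at most $m$ have expected maximum at most

$$\sum_{k\ge0}\min(1,d_we^{-k/m})\le1+m\ln(ed_w).$$

For every other variable, (5) gives $R(x,w)\le2\sigma_{xw}$. Bounding the maximum of those variables by their sum yields

$$\xi_w\le1+4(1+d_w/s)\ln(ed_w)+2d_w\sum_{x\ni w}\sigma_{xw}.$$

Sum over the terms with $d_w\le\Delta$, using (5) and $\sum_wd_w=\tau$. ∎

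### 8.4 Proof of Theorem 2

Put $\theta=t^{2\rho-1}$ and $\Delta=t/\theta$. For finite $q$ we have $\theta=t^{(q+1)/(3q+2)}$. By Lemma 1 it suffices to prove $\Phi=O(\theta N)$. Only the sum $\Sigma=\sum_{d_w\le\Delta}\min(d_w,\xi_w)$ needs an argument.

If $q=0$, then $\Delta=\theta$ and $\Sigma\le\theta|T|$. If $\ell\le\theta$, then $\Sigma\le\tau\le\theta|D|$. So assume that $q>0$ and $\ell>\theta$.

For $q=\infty$ we have $\theta=t^{1/3}$ and $\Delta=\theta^2$. Take $s=\ell/K$. Then $D_s=0$, $\tau/s=K|D|$ and $\Delta/s\le K\theta$. Lemma 2 gives $\Sigma=O(N\ln(e\Delta)+\theta N)=O(\theta N)$.

For finite $q$ put $r=t^{1/(3q+2)}$, so that $\theta=r^{q+1}$ and $\Delta=r^{2q+1}$. Take $s=\ell/r>r^q$. Then $\tau/s=r|D|$, and (1) gives $D_s\le K^q|D|/r^q$. By Lemma 2,

$$\Sigma=O\big(rN\ln(e\Delta)+\Delta N/r^q\big)=O(\theta N),$$

because $\ln(e\Delta)=O(r^q)$.

The statement about $\widehat{|D|}$ follows by adding the third walk, which fails with probability at most $0.03$. ∎

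### 8.5 Proof of Proposition 1

**Relaxation time.** Friedman [9] proves that the union of three independent uniform perfect matchings on $M$ points has second adjacency eigenvalue at most $2\sqrt2+\eta$, for any fixed $\eta>0$, with probability tending to one. Choose $M_0$ so that, for both $M$ and $M'$, the Laplacian gap is at least $0.1$ with probability at least $0.99$. Assume this event.

Assign each edge to the block of its document, and each link to one of its two blocks. The nodes of a block have total degree at most $6b(a+s)+3\le15ab$. Fix a core document $o_g$ in each block $g$.

For a function $f$ on the nodes, let $\mathcal E_g$ be the sum of its squared differences over the edges of block $g$, and let $\mathcal E=\sum_g\mathcal E_g$. Every node $v$ of block $g$ is within three of these edges from $o_g$, so $(f(v)-f(o_g))^2\le3\mathcal E_g$. Linked blocks satisfy

$$(f(o_g)-f(o_{g'}))^2\le6(\mathcal E_g+\mathcal E_{g'}).$$

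Let $\bar f$ be the mean of the $f(o_g)$. Summing over links and using the gap gives $\sum_g(f(o_g)-\bar f)^2\le180\,\mathcal E$. Hence

$$\sum_vd_v(f(v)-\bar f)^2\le30ab\,(3+180)\,\mathcal E\le5500ab\,\mathcal E .$$

Thus $1-\lambda=1-\zeta_2^2\ge1-\zeta_2\ge1/(5500ab)$.

**Links are expensive.** A *probe* of a group is a match query at one of its core terms. A link is *opened* when a probe first returns one of its two ports. Before that moment, the crawler has received neither port nor the link. A block is *discovered* if it contains the seed or is an end of an opened link.

Put $B=ab/2000$. Call a group *cheap* if one of its first $\lfloor B\rfloor$ probes opens its link. Fix a group, and condition on all randomness except its choice of port and the orders of its $b$ core lists. The conditioning includes the crawler's coins.

Consider an auxiliary run in which all satellites of this group look like non-ports. Stop it after $\lfloor B\rfloor$ probes of the group, or when the link is opened from the other side. This run is independent of the choice of port. Up to its stopping time it agrees with the true run until a probe returns the port. So the group is cheap with probability $\mathbb EU/b$, where $U$ is the number of its satellites returned in the auxiliary run.

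Each of the first $(a+1)/2$ distinct probes of a list finds the satellite with conditional probability at most $2/(a+1)$. At most $2B/(a+1)$ lists receive more probes than that. Therefore $\mathbb EU\le4B/a$, and the group is cheap with conditional probability at most $1/500$.

Let $k=\lfloor\sqrt M/(100\varepsilon)\rfloor$. Enlarging $M_0$ if necessary, we have $\sqrt M/(200\varepsilon)\le k\le M/100$.

Whether a block is among the first $k$ discovered does not depend on its own ports or core lists. The expected number of cheap groups in those blocks is thus at most $3k/500$. With probability at least $0.98$, fewer than $k/2$ of them are cheap.

The first $k$ openings occur through distinct groups of those blocks. Each opening through a group that is not cheap needs more than $B$ probes of that group. Hence a crawler with at most $kB/2$ queries opens fewer than $k$ links, with probability at least $0.98$.

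**Few links do not reveal the size.** Stop the crawler when it opens its $k$-th link. Its run can be simulated, without knowing the number of blocks, from at most $k$ calls to an oracle for $m_i(g)$ that numbers blocks in order of discovery. The simulator draws the ports and list orders itself, and calls the oracle at each opening.

Consider a call for $m_i(g)$ when $j<k$ links of type $i$ are open. Suppose that $z\le k$ other discovered blocks have an unopened link of type $i$. The answer is one of these blocks with probability

$$p=\frac z{M-1-2j}\qquad\text{or}\qquad p'=\frac z{M'-1-2j},$$

according to the number of blocks. In that case it is uniform among them, and otherwise it is a new block.

We have $p\le2k/M\le1/50$. Since $M'-M\le3\varepsilon M+2\le4\varepsilon M$, we also have $0\le p-p'\le8\varepsilon p$. The Kullback–Leibler divergence of the answer under $M'$ from the answer under $M$ is zero if $z=0$. Otherwise it is at most

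$$\frac{(p-p')^2}{p(1-p)}\le\frac{132\,\varepsilon^2k}M .$$

By the chain rule, the divergence of the transcripts is at most $132\varepsilon^2k^2/M\le0.0132$. By Pinsker's inequality, their total variation distance is less than $0.09$.

By (2), both $|D|$ and $\tau$ are fixed multiples of the number of blocks. Also $(1+\varepsilon)M<(1-\varepsilon)M'$. Suppose that a successful crawler uses at most $kB/2$ queries. Consider the event that it is not stopped and that its estimate is accurate for $M$ blocks. This event has probability at least $2/3-0.03$ under $M$, and at most $1/3+0.01$ under $M'$. That contradicts the total variation bound. So more than $kB/2=\Omega(ab\sqrt M/\varepsilon)$ queries are needed. ∎

### 8.6 Proof of Theorem 3

For a positive integer $b$, take

$$s=3\lceil b^{q/(q+1)}\rceil,\qquad a=Lbs,$$

where the exponent is $1$ when $q=\infty$. Let $L=1$ for $q\in\{0,\infty\}$, and $L=\lceil1/(K^q-1)\rceil$ otherwise. Then $2\le s\le\min(a,3b)$, and by (2) there are at most $5a$ nodes per block.

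We check (1). For $q=\infty$ every document has length $3b$. For $0<q<\infty$ we have $\ell\le3b$, so each core document has $\ell/d_x\le1$. The satellites form a fraction at most $3b/a\le b^{-q/(q+1)}/L$ of the documents, and each has $\ell/d_x\le b^{1/(q+1)}$. The average of $(\ell/d_x)^q$ is therefore at most $1+1/L\le K^q$.

Choose the largest $b$ with $5500ab\le t$, which exists when $c_1$ is large. Then

$$ab\asymp t,\qquad b\asymp t^{2\rho-1},\qquad a\asymp t^{2-2\rho}.$$

Let $M$ be the largest even integer not exceeding $N/(10a)$. For large $c_1$, the hypothesis $\varepsilon^2N\ge c_1t^{2-2\rho}$ ensures that $M\ge\max(M_0,\varepsilon^{-2})$. Since $M'\le2M$, all the sources in Proposition 1 belong to $\mathcal G_q(N,t,K)$. The number of queries needed is at least

$$\frac{c\,ab\sqrt M}{\varepsilon}\asymp\frac t\varepsilon\sqrt{\frac N{t^{2-2\rho}}}=\frac{t^\rho\sqrt N}\varepsilon .\qquad ∎$$
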